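\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Env}{Env}
\DeclareMathOperator{\frag}{frag}
\newcommand{\eps}{\varepsilon}

\title{Graph Fragmentation Determines When Pareto Efficiency and\\ Local Envy-Freeness Are Nearly Compatible in Large Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In school choice, Pareto efficiency conflicts with the elimination of justified envy. Takeshima et al.\ (2025) proposed to count only envy between acquaintances, and resolved the conflict on trees with single-peaked priorities. We determine how much this relaxation achieves in large markets on an arbitrary acquaintance graph. Let $\Env(G,m)$ be the worst case, over markets with $m$ schools on an $n$-vertex graph $G$, of the least number of students with local envy in a Pareto efficient matching. Let $\frag(G,r)$ be the least number of vertices whose removal leaves components of size at most $r$. For every graph, every $\eps\in(0,1)$ and $m_0(\eps)\le m\le n$, we prove
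\[
\frag(G,\eps n)-\eps n\ \le\ \Env(G,m)\ \le\ \frag(G,\eps n/m)+\eps n .
\]
A strategyproof mechanism meets the upper bound, and the lower bound holds for almost all priority profiles when $n/m$ is large. Hence efficiency can be guaranteed with $o(n)$ envious students, for every fixed $m$, exactly when removing $o(n)$ students breaks the graph into components of size $o(n)$. On graphs of bounded degree, the same condition is necessary and sufficient for the following: for every fixed $m$ and almost all priority profiles, $o(n)$ extra seats always allow a Pareto efficient matching with no local envy at all. We also find the worst-case order of $\Env$ on planar graphs and on graphs of given treewidth.
\end{abstract}

\section{Introduction}

A school district that assigns students to schools would like the result to be both efficient and fair. A matching is \emph{Pareto efficient (PE)} if no student can be helped without harming another. It is fair if nobody has \emph{justified envy}, that is, nobody would rather attend a school that admitted a student of lower priority. These two goals cannot always be met together~\cite{Roth82,AS03}.

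Takeshima, Kimura, Kuroki, Wakasugi and Yokoo~\cite{TKKWY} suggested a way around this conflict. They describe who knows whom by a graph and object only to \emph{local envy}, which is justified envy toward an acquaintance. They show that a PE and \emph{locally envy-free (LEF)} matching exists when the graph is a tree and priorities are single-peaked on it, but may fail to exist on a three-vertex path with other priorities. On graphs of treewidth or degeneracy $k$, they show that serial dictatorship (SD) can limit to $k$ the number of acquaintances who envy any one student.

These results leave open how much the relaxation achieves in a district with many students, large schools and unrestricted priorities. A three-student counterexample does not exclude that nearly everyone can be free of local envy. Conversely, a bound on each student's envy allows a constant fraction of the students to be envious, even when $k=1$. In this paper we ask on which graphs efficiency and local fairness are nearly compatible, and how many students must be left envious on the others.

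The answer is given by a classical graph parameter. Let $\Env(G,m)$ be the number of envious students that PE can force on an $n$-vertex graph $G$ with $m$ schools. Let $\frag(G,r)$ be the least number of students whose removal leaves components of size at most $r$. Our main theorem (Theorem~\ref{thm:main}) states that, for every graph and $m_0(\eps)\le m\le n$,
\[
\frag(G,\eps n)-\eps n\ \le\ \Env(G,m)\ \le\ \frag(G,\eps n/m)+\eps n .
\]
No constant factor is lost in the number of students. On graphs of bounded average degree, the component size in the lower bound improves to $O_\eps((n/m)\log m)$, which is nearly the size of one school. The upper bound is attained by an SD that ignores priorities. The lower bound applies to every PE matching and, when $n/m$ is large, to almost every priority profile. Both bounds allow one-way acquaintance, an extension raised in~\cite{TKKWY}.

It follows that the fraction of envious students can be made to vanish for every fixed number of schools if and only if removing $o(n)$ students leaves components of size $o(n)$ (Theorem~\ref{thm:iff}). Planar graphs satisfy this condition, and expanders do not. On a random cubic graph the unavoidable fraction tends to exactly one quarter when $m\to\infty$ and $m=o(n)$.

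We then remove the remaining envy. Suppose that the maximum degree and the number of schools are bounded. Under the same condition, for almost all priority profiles and all student preferences, $o(n)$ extra seats suffice for a matching that is \emph{exactly} PE and \emph{exactly} LEF. The condition is again necessary if this is to hold for every fixed $m$. In this setting, $n^{1/2+o(1)}$ extra seats suffice on planar graphs, and $n^{o(1)}$ suffice on graphs of bounded treewidth.

Finally, we obtain tight orders of $\Env$ for planar graphs and for graphs of treewidth $k$, which model the road networks that motivate~\cite{TKKWY}. We also show that the per-student bounds of~\cite{TKKWY} cannot be improved by more than $2\sqrt k$ on any graph of degeneracy $k$. Table~\ref{tbl:results} summarizes the bounds on $\Env$.

\begin{table}[t]
\caption{Number of envious students forced by Pareto efficiency. The first two rows hold for each individual graph. The lower bounds in the last two rows hold for some graph in the class. Here $2\le m\le n$, and $c_0$ is an absolute constant.}
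\label{tbl:results}
\centering\small
\begin{tabular}{lll}
\toprule
acquaintance graph & every PE matching, worst case & SD, all markets\\
\midrule
arbitrary, $m\ge m_0(\eps)$ & $\frag(G,\eps n)-\eps n$ [Thm~\ref{thm:lower}] & $\frag(G,\eps \frac nm)+\eps n$ [Thm~\ref{thm:sd}]\\[2pt]
average degree $\le d$ & $\frag(G,\frac{c_0d^3}{\eps^4}\frac nm\ln m)-\eps n$ [Thm~\ref{thm:lower}] & $\frag(G,\eps \frac nm)+\eps n$ [Thm~\ref{thm:sd}]\\[2pt]
planar, $n\ge4m$ & $\Omega(\sqrt{nm})$ [Thm~\ref{thm:classlower}] & $O(\sqrt{nm})$ [Thm~\ref{thm:classupper}]\\[2pt]
treewidth $\le k$, $n\ge4km$ & $\Omega(km\log\frac n{km})$ [Thm~\ref{thm:classlower}] & $O(km\log\frac n{km})$ [Thm~\ref{thm:classupper}]\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

The closest work is~\cite{TKKWY}, from which we take the model and the idea of choosing the order of SD from the graph. Ergin~\cite{Ergin} characterized the priorities under which efficiency and full fairness are compatible. Other relaxations let students or schools waive priorities~\cite{Kesten,DGY}, bound the envy per student~\cite{Cho,WSKY}, or ignore small differences in priority~\cite{Hamdan2}. Hamdan~\cite{Hamdan1} studies how to choose the order of SD to reduce justified envy. Che and Tercieux~\cite{CT} reconcile efficiency and stability asymptotically when preferences are random, whereas our preferences are worst-case. Quotas have been adjusted to restore stability with couples~\cite{NV} and to obtain stable and efficient matchings~\cite{CC}. Ashlagi and Shi~\cite{AShi} correlate lotteries so that neighbors attend the same school.

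Envy along the edges of a graph has also been studied in house allocation, where there are no priorities~\cite{Beynier}. For identical valuations, Hosseini et al.~\cite{Hosseini} bound total envy using vertex orders with small cuts. Our SD bounds rest on a similar observation, together with nested dissection~\cite{LRT} and the logarithmic relation between pathwidth and treewidth~\cite{KS}. Our argument for binary trees counts runs of bits, as theirs does. Lower bounds from that setting do not transfer to ours, because a fair and PE matching always exists when preferences are identical.

Fragmentation was studied by Edwards and Farr~\cite{EF} and by Janson and Thomason~\cite{JT}. The random structure in Lemma~\ref{lem:spread} is a disperser, and its existence proof is the usual one~\cite{Sipser}. The main new ingredients here are the tiered markets of Section~\ref{sec:tiers} and the promotion mechanism of Section~\ref{sec:promotion}.

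\section{Model}

\subsection{Matching markets and acquaintance graphs}

A market has a set $I$ of $n$ students and a set $S$ of $m$ schools. Student $i$ has a strict preference $\succ_i$ over $S\cup\{\emptyset\}$, where $\emptyset$ means being unmatched. She \emph{accepts} $s$ if $s\succ_i\emptyset$. School $s$ has an integer quota $q_s\ge1$ and a strict priority order $\succ_s$ over $I$. Every student is eligible for every school. A \emph{random priority profile} consists of $m$ independent uniformly random orders, and ``almost all'' profiles means a fraction $1-o(1)$ of them.

The \emph{acquaintance graph} $G$ is a directed graph on $I$, in which an arc $(i,i')$ means that $i$ knows $i'$. The undirected graphs of~\cite{TKKWY} are the case in which knowing is mutual. Neighbors, degrees, paths and distances refer to the underlying undirected graph. A \emph{component} is a strongly connected component, so it is an ordinary connected component when $G$ is undirected.

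\begin{definition}[fragmentation number]
For real $r>0$, $\frag(G,r)$ is the least size of a set $Z\subseteq I$ such that each component of $G-Z$ has at most $r$ vertices.
\end{definition}

\subsection{Efficiency and local fairness}

A \emph{matching} is a map $Y:I\to S\cup\{\emptyset\}$. It is \emph{feasible} if it respects the quotas. A feasible matching is \emph{nonwasteful} if no student prefers a school with a vacant seat to her assignment. It is PE if no feasible matching makes some student better off and none worse off. A mechanism is \emph{strategyproof (SP)} if no student can gain by misreporting her preference. In SD, students choose their best available option in the order of a fixed \emph{master-list}. SD is SP and PE~\cite{AS98}.

\begin{definition}[local envy~\cite{TKKWY}]
Student $i$ has \emph{local envy} toward $i'$ in $Y$ if $i$ knows $i'$, $Y(i')=s$ is a school, $s\succ_iY(i)$, and $i\succ_si'$. The matching is LEF if there is no local envy. It is \emph{locally EF-$k$} if each student has local envy toward at most $k$ students, and \emph{locally ERF-$k$} if each student receives local envy from at most $k$ students.
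\end{definition}

We call a student \emph{envious} if she has local envy. An \emph{envy cover} is a set that contains $i$ or $i'$ whenever $i$ has local envy toward $i'$. The envious students form an envy cover, and so do the envied students.

\begin{definition}[unavoidable envy]
$\Env(G,m)$ is the maximum, over all markets with graph $G$ and $m$ schools, of the minimum number of envious students in a PE matching.
\end{definition}

A matching \emph{follows} an ordering $s_1,\dots,s_m$ of the schools if, for each $a$, every student assigned to $s_a$ prefers $s_a$ to all of $s_{a+1},\dots,s_m$ and to $\emptyset$. We use the following standard description of efficiency (cf.~\cite{ACMM}).

\begin{lemma}\label{lem:order}
A feasible matching is PE if and only if it is nonwasteful and follows some ordering of the schools.
\end{lemma}

\begin{proof}
A PE matching is nonwasteful and gives nobody a school that she does not accept. Draw an arc from $s$ to $s'$ if a student at $s'$ prefers $s$. Trading along a directed cycle would be a Pareto improvement. So there is no cycle, and the matching follows a topological ordering.

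Conversely, give $s_a$ the price $m+1-a$, and give $\emptyset$ the price $0$. In a Pareto improvement, each student who moves goes to a higher price, so the total price increases. By nonwastefulness she goes to a school that was full. Hence no school ends with more students than before, and the total price cannot increase. This is a contradiction.
\end{proof}

\section{Impossibility results}

In this section, we prove three lower bounds that apply to all PE matchings, however they are computed.
\begin{itemize}
\item On every undirected graph, the envy of a single student can be forced to be close to the degeneracy (Theorem~\ref{thm:level}).
\item On every graph, with enough schools, the number of envious students can be forced to be close to a fragmentation number (Theorem~\ref{thm:lower}).
\item Sharper bounds hold on some planar graphs and some graphs of small treewidth (Theorem~\ref{thm:classlower}).
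\end{itemize}

\subsection{The envy of a single student}

The \emph{degeneracy} of an undirected graph is the largest minimum degree of a subgraph. For degeneracy $k$, SD can guarantee local ERF-$k$, and with the reversed list it guarantees local EF-$k$~\cite{TKKWY}. We first show that little more is possible in these terms on any graph. This is our reason for counting envious students instead.

\begin{theorem}\label{thm:level}
Let $G$ be an undirected graph of degeneracy $k\ge1$, and let $\ell<k-2\sqrt k$. Some market on $G$ has no PE and locally ERF-$\ell$ matching, and some market on $G$ has no PE and locally EF-$\ell$ matching.
\end{theorem}

\begin{proof}
Take a subgraph $H$ of minimum degree $k$. Partition it into $r=\lceil\sqrt k\rceil$ classes so that the number of edges inside classes is minimum. Each student has at most a $1/r$ fraction of her $H$-neighbors in her own class, so she has at least $k-\sqrt k$ neighbors in other classes. For each nonempty class, create a school that ranks this class last. Its members rank this school first and accept all schools. Students outside $H$ accept none.

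For the first claim, let all quotas be one. A PE matching fills every school. The student at the first school in the ordering of Lemma~\ref{lem:order} has her first choice. At most $r-1\le\sqrt k$ other students are matched, so at least $k-2\sqrt k$ unmatched neighbors from other classes have local envy toward her.

For the second claim, let each quota be the size of the class, but reduce by one the quota of a class with at least two members. Such a class exists because $H$ has more than $r$ vertices. A PE matching fills every school and leaves exactly one student $i$ of $H$ unmatched. For each student of $H$ who misses her first choice, draw an arc from her first choice to her assignment. These arcs form a flow of value one from the reduced school to $\emptyset$, and the flow is acyclic by Lemma~\ref{lem:order}. It is therefore a single path, so at most $r-1$ matched students miss their first choice. Hence $i$ has local envy toward at least $k-2\sqrt k$ neighbors.
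\end{proof}

\subsection{The number of envious students on an arbitrary graph}\label{sec:tiers}

Call the quotas \emph{balanced} if $n/m\le q_s\le 2n/m$ for every school. Such quotas exist when $m\le n$.

\begin{theorem}\label{thm:lower}
There are an absolute constant $c_0$ and a function $m_0$ with the following property. Let $\eps\in(0,1)$ and $2\le m\le n$, and suppose that either
\begin{enumerate}
\item[(a)] $G$ has average degree at most $d$, where $d\ge1$, and $r=c_0d^3\eps^{-4}(n/m)\ln m$; or
\item[(b)] $G$ is arbitrary, $m\ge m_0(\eps)$, and $r=\eps n$.
\end{enumerate}
With probability at least $1-2e^{-n/m}$, a random priority profile admits student preferences such that, for all balanced quotas, every envy cover of every PE matching has size at least $\frag(G,r)-\eps n$.
\end{theorem}

The plan is to divide the schools into tiers on whose ranking all students agree. Every matching then cuts the graph into small parts, one per tier. The difficulty is that envy across this cut need not be justified, since students on its boundary could be placed where they have high priority. We let each student favor, within each tier, schools where her priority is low. We then show that efficiency leaves very few seats for anyone to take a school that she does not favor.

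Fix integers $1\le j\le R\le m$. Put $\bar q=\lfloor 2n/m\rfloor\ge n/m$ and $T=\lfloor m/R\rfloor$. Partition the schools into \emph{tiers} $S_1,\dots,S_T$, each with at least $R$ and fewer than $2R$ schools. Under balanced quotas a tier holds at most $4Rn/m$ students.

Suppose that each student has a set of \emph{favorite} schools. In the \emph{tiered preferences}, she accepts all schools and prefers earlier tiers to later ones. Within a tier she prefers her favorites to the other schools. Remaining ties are broken arbitrarily. The favorites are \emph{spread} on $U\subseteq I$ if, for every set $J$ of $j$ schools and every set $K\subseteq U$ of $j\bar q$ students, some student in $K$ has a favorite in $J$.

\begin{lemma}\label{lem:tiers}
Suppose that the favorites are spread on $U$, preferences are tiered, and quotas are balanced. Then every PE matching matches all students, and it assigns all but at most $4jn/R$ students of $U$ to favorite schools.
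\end{lemma}

\begin{proof}
There are at least $n$ seats, so everyone is matched by nonwastefulness. Take an ordering that the matching follows. For a tier $S_t$, let $J$ consist of its last $j$ schools in this ordering. At most $j\bar q$ students are assigned to $J$.

Consider a student of $U$ assigned to a school in $S_t\setminus J$ that is not one of her favorites. She has no favorite in $J$, since she would prefer it although it comes later in the ordering. As the favorites are spread, there are fewer than $j\bar q$ such students. Summing over the tiers gives at most $2j\bar qT\le4jn/R$ exceptions.
\end{proof}

\begin{lemma}\label{lem:spread}
Let the favorites be random. Suppose that, for all $J\subseteq S$ and $K\subseteq U$, the probability that no student in $K$ has a favorite in $J$ is at most $\exp(-\eta|J||K|)$. If $\eta j\ge3\ln(em/j)$, then the favorites are spread on $U$ with probability at least $1-e^{-n/m}$.
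\end{lemma}

\begin{proof}
We may assume $j\bar q\le|U|$. Since $n/\bar q\le m$, the number of pairs $(J,K)$ is at most
\[
(em/j)^j\,\bigl(en/(j\bar q)\bigr)^{j\bar q}\le(em/j)^{2j\bar q}.
\]
Each pair fails with probability at most $(em/j)^{-3j\bar q}$. The total is at most $e^{-j\bar q}\le e^{-n/m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Generate the priorities from independent uniform scores $x_s(i)\in[0,1]$, a higher score meaning higher priority.

\emph{Case (a).} Let $\Delta=\lfloor2d/\eps\rfloor$, and let $U$ be the set of students of degree at most $\Delta$. Then $|I\setminus U|\le\eps n/2$. A school $s$ is a favorite of $i\in U$ if every neighbor of $i$ in $U$ has higher priority than $i$ at $s$. Students outside $U$ have no favorites. Put
\[
\eta=(\Delta+1)^{-3},\qquad j=\lceil3\ln(em)/\eta\rceil,\qquad R=\lceil8j/\eps\rceil .
\]
For a suitable absolute constant $c_0$ we have $4Rn/m\le r$. If $R>m$, then $r\ge n$ and there is nothing to prove. So assume $R\le m$.

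Any $K\subseteq U$ contains a set $K'$ of at least $|K|/(\Delta^2+1)$ students at pairwise distance at least three in $G[U]$. Their closed neighborhoods in $G[U]$ are disjoint. Hence the events ``$s$ is a favorite of $i$'', for $i\in K'$ and $s\in J$, are independent. Each has probability at least $1/(\Delta+1)$. Thus Lemma~\ref{lem:spread} applies, and with the required probability the favorites are spread on $U$.

Use the tiered preferences, and let $C$ be an envy cover of a PE matching $Y$. Let $Z$ consist of $C$, the students outside $U$, and the students not at favorite schools. By Lemma~\ref{lem:tiers}, $|Z|\le|C|+\eps n$. Suppose that $i,i'\notin Z$, that $i$ knows $i'$, and that $i'$ is in an earlier tier than $i$. Then $i$ prefers $Y(i')$ to $Y(i)$. She also has higher priority there, because $Y(i')$ is a favorite of $i'$. This local envy is not covered by $C$, a contradiction.

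So the tier never decreases along an arc of $G-Z$, and each component of $G-Z$ lies within one tier. Hence $\frag(G,r)\le|Z|\le|C|+\eps n$.

\emph{Case (b).} A student of large degree may be below all her neighbors at no school. We therefore define favorites by her own scores, and show that pairs with a common favorite are too rare to be exploited. Put
\[
\kappa=150\eps^{-2}\ln(50e/\eps^2),\qquad m_0(\eps)=\bigl\lceil\kappa^2(6e/\eps)^{4/\eps}\bigr\rceil,
\]
and let $R=\lfloor\eps m/4\rfloor$, $j=\lfloor\eps R/8\rfloor$ and $\eta=\kappa/m\le1$. Since $m\ge200/\eps^2$, we have $R\ge\eps m/5$, $j\ge\eps^2m/50$ and $T+1\le6/\eps$. In particular, $\eta j\ge3\ln(em/j)$.

A school $s$ is a favorite of $i$ if $x_s(i)\le\eta$. These events are independent, so Lemma~\ref{lem:spread} applies with $U=I$. Two given students have a common favorite with probability at most
\[
m\eta^2=\kappa^2/m\le(\eps/6e)^{4/\eps}.
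\]

For a labeling $\tau:I\to\{0,\dots,T\}$, call an arc $(i,i')$ \emph{descending} if $\tau(i)>\tau(i')\ge1$. Before drawing the scores, fix for each $\tau$ a maximal set $M_\tau$ of vertex-disjoint descending arcs. Call $\tau$ \emph{bad} if $|M_\tau|\ge\eps n/4$ and the two ends of each arc in $M_\tau$ have a common favorite. Disjoint pairs have independent scores. So the probability that some labeling is bad is at most
\[
(6/\eps)^n(\eps/6e)^{n}=e^{-n}.
\]
With probability at least $1-2e^{-n/m}$, therefore, the favorites are spread and no labeling is bad.

Use the tiered preferences, and let $C$ be an envy cover of a PE matching $Y$. Give label $0$ to the students in $C$ and to those not at favorite schools. By Lemma~\ref{lem:tiers}, these number at most $|C|+\eps n/2$. Label every other student by her tier, and call this labeling $\tau$.

If $(i,i')$ is descending, then $i$ prefers $s=Y(i')$ to $Y(i)$ but has no local envy toward $i'$. Hence $x_s(i)<x_s(i')\le\eta$, and $s$ is a common favorite. As $\tau$ is not bad, $|M_\tau|<\eps n/4$. Remove the students labeled $0$ and the ends of the arcs in $M_\tau$, at most $|C|+\eps n$ students in all. By maximality, no descending arc remains. Each remaining component thus lies in one tier and has at most $4Rn/m\le\eps n$ vertices.
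\end{proof}

\begin{remark}
The bound is robust to approximate efficiency. In the same markets, let $Y$ be feasible, and suppose that no Pareto improvement of $Y$ helps more than $u$ students. Then $Y$ differs from a PE matching $Y^*$ on at most $u$ students. Adding them to an envy cover of $Y$ gives an envy cover of $Y^*$. So $Y$ has at least $\frag(G,r)-\eps n-u$ envious students.
\end{remark}

\subsection{Planar graphs and treewidth-$k$ graphs}

On these graphs the additive error in Theorem~\ref{thm:lower} hides the true order of $\Env$, so we use a different construction. For an undirected graph $F$, let $\varphi_F(t)$ be the minimum, over sets $P$ of $t$ vertices, of the number of vertices outside $P$ with a neighbor in $P$. Let $F^+$ be obtained from $F$ by attaching a new leaf to each vertex. Let $F^+_h$ be obtained by replacing each vertex of $F^+$ with a \emph{group} of $h$ students, where two students know each other exactly when their groups are adjacent.

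\begin{lemma}\label{lem:two}
Let $F$ be bipartite with maximum degree at most four, and let $1\le t\le|V(F)|$. Then $\Env(F_h^+,2)\ge h\,\varphi_F(t)/6$.
\end{lemma}

\begin{proof}
Let $A$ and $B$ be the sides of $F^+$. There are two schools $s_A$ and $s_B$, each with quota $ht$. Every student accepts both and prefers the school of her own side. Each school ranks the students of the other side above those of its own side.

Consider a PE matching with $ch$ envious students, where $c$ is real. Both schools are full. They cannot both hold a student of the other side, since these two would swap. By symmetry, assume that $s_A$ holds only students of side $A$.

Write $N$ for neighborhoods in $F^+$. Let $P\subseteq A$ be the set of groups with a student at $s_A$, and let $Q=N(P)$. The leaf edges form a perfect matching of $F^+$, so $|Q|\ge|P|\ge t$ and $N(Q)\supseteq P$.

Each student in a group of $Q$ is at $s_B$ or is envious. So all but at most $c$ groups of $Q$ have a student at $s_B$. The neighbors of the groups that do have one include at least $|N(Q)|-5c$ groups, and each student in them is matched or envious. Counting the students who are matched or envious, we obtain $|Q|+|N(Q)|-5c\le2t+c$. Hence
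\[
2(|P|-t)+|N(Q)\setminus P|\le6c .
\]

Identify $A$ with $V(F)$ through the leaf edges. Adjacent vertices of $F$ correspond to vertices of $A$ at distance two in $F^+$. Thus every vertex outside $P$ with an $F$-neighbor in $P$ belongs to $N(Q)\setminus P$. Deleting $|P|-t$ vertices from $P$ creates at most $|P|-t$ further outside neighbors. Therefore $\varphi_F(t)\le6c$.
\end{proof}

\begin{theorem}\label{thm:classlower}
Let $m\ge2$ and $k\ge1$. If $n\ge4m$, some planar graph $G$ on $n$ vertices has $\Env(G,m)=\Omega(\sqrt{nm})$. If $n\ge4km$, some graph $G$ on $n$ vertices of treewidth at most $k$ has $\Env(G,m)=\Omega(km\log(n/km))$.
\end{theorem}

\begin{proof}
We take $\lfloor m/2\rfloor$ disjoint copies of a market from Lemma~\ref{lem:two}, each with at most $2n/m$ students. Students accept only the two schools of their copy. Any remaining students are isolated and accept no school. A PE matching is PE on each copy, so the bounds add up.

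For the planar case, let $h=1$, let $F$ be the $g\times g$ grid with $g=\lfloor\sqrt{n/m}\rfloor$, and let $t=\lfloor g^2/2\rfloor$. Suppose that a $t$-set $P$ has fewer than $g/4$ outside neighbors. Then fewer than $g/4$ rows, and fewer than $g/4$ columns, meet both $P$ and its complement. Some column lies entirely on one side, so more than $3g/4$ rows lie entirely on that same side. This contradicts the choice of $t$. Hence $\varphi_F(t)\ge g/4$.

For the treewidth case, let $h=\lceil k/2\rceil$, and let $F$ be the complete binary tree with $2^g-1$ vertices, where $g=\lfloor\log_2(n/km)\rfloor\ge2$. As $F^+$ is a tree, $F_h^+$ has treewidth at most $2h-1\le k$. Let $t$ have the $g$-bit expansion $1010\cdots$.

A $t$-set with $\varphi$ outside neighbors is cut off by at most $3\varphi$ edges. Its indicator function is thus a signed sum of the indicators of at most $3\varphi+1$ rooted subtrees, each of size $2^a-1$ for some $a$. So $t$ is a signed sum of at most $6\varphi+2$ powers of two. Adding or subtracting a power of two modulo $2^g$ flips one interval of bits, which changes the number of runs of equal bits by at most two. Since $0$ has one run and $t$ has $g$ runs, $g-1\le12\varphi+4$. Also $\varphi\ge1$, and so $\varphi_F(t)\ge g/17$.
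\end{proof}

\section{New mechanisms}

In this section, we first construct master-lists that match the lower bounds on the number of envious students. We then give a mechanism that removes the remaining envy by adding seats.

\subsection{SP and PE mechanisms with few envious students}

In a run of SD, call a position of the master-list \emph{critical} if the student there takes the last seat of a school. There are at most $m$ critical positions. For a position $p$, let $\partial_p$ be the set of students after $p$ who know a student at or before $p$.

\begin{lemma}\label{lem:critical}
If $i$ has local envy toward $i'$ under SD, then there is a critical position $p$ such that $i'$ is at or before $p$ and $i$ is after $p$. In particular, $i\in\partial_p$.
\end{lemma}

\begin{proof}
The school of $i'$ was full when $i$ chose. Take the position at which it became full.
\end{proof}

\begin{theorem}\label{thm:sd}
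For every graph $G$ and every $r>0$, there is a master-list under which SD leaves at most $\frag(G,r)+mr$ envious students in every market on $G$ with $m$ schools.
\end{theorem}

\begin{proof}
Let $Z$ attain $\frag(G,r)$. List the components of $G-Z$ one after another, so that every arc between two components points forward. Put $Z$ last. By Lemma~\ref{lem:critical}, a student outside $Z$ can have local envy only within her own component, and only if that component contains a critical position.
\end{proof}

Putting $Z$ first instead gives the same bound on the number of envied students. On graphs with small separators we can do better by also ordering the inside of each component. A \emph{separator} of an $x$-vertex graph is a vertex set whose removal leaves two parts, each of size at most $2x/3$, with no edge between them. Planar graphs have separators of size at most $\sqrt{8x}$~\cite{LT}.

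\begin{theorem}\label{thm:classupper}
Let $G$ be undirected. In each case below, one master-list gives the stated guarantee for SD in all markets on $G$ with $m\le n$ schools.
\begin{enumerate}
\item[(a)] Fix $\beta\in(0,1)$. If every $x$-vertex induced subgraph has a separator of size $O(x^\beta)$, then $O(n^\beta m^{1-\beta})$ students are envious. For planar graphs this is $O(\sqrt{nm})$.
\item[(b)] If $G$ has treewidth at most $k$, where $k\ge1$, then $O(km\log(2+n/km))$ students are envious, and the matching is also locally ERF-$k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose a separator, list the two parts recursively, and put the separator last. Each set $V$ in the recursion is an interval of the list, and its outside neighbors come after it. By Lemma~\ref{lem:critical}, a student in the separator of $V$ can be envious only if $V$ contains a critical position. Sets of the recursion with sizes in $[x,3x/2)$ are disjoint, so at most $\min\{m,n/x\}$ of them contain a critical position. Summing $\min\{m,n/x\}\cdot O(x^\beta)$ over the powers $x$ of $3/2$ gives the bound.

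(b) Take a rooted tree decomposition with bags $B_u$ of size at most $k+1$. Assign each student to the highest node whose bag contains her. Let $V_u$ be the set of students assigned to the subtree of $u$, and call $|V_u|$ the \emph{weight} of $u$. To list $V_u$, first list the sets of the children of $u$ recursively, in nonincreasing order of weight, and then the students assigned to $u$.

Two facts follow from the definition of a tree decomposition. First, all later neighbors of a student assigned to $u$ lie in $B_u$. This gives local ERF-$k$, as in~\cite{TKKWY}. Second, a student outside $V_u$ with a neighbor in $V_u$ lies in the bag of the parent of $u$.

Call a node \emph{light} if it is a child other than the first. Its weight is at most half that of its parent. Suppose that the student at position $p$ is assigned to $u$. Each student at or before $p$ is assigned to $u$, or lies in $V_w$ where $w$ is a child of $u$ or an earlier sibling of a node on the path from the root to $u$. By the two facts, $\partial_p$ is covered by $B_u$ and the bags of the parents of the light nodes on this path.

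On one path, consider the light nodes of weight less than $k$, and let $v$ be the highest. The bags of their parents all lie in the union of $V_v$ and the bag of the parent of $v$, so they contribute at most $2k$ students. Next, light nodes with weights in $[x,2x)$ have disjoint sets $V_v$. So at most $\min\{m,n/x\}$ of them lie on the paths of the critical positions. The number of envious students is therefore at most
\[
m(3k+1)+(k+1)\sum_{a\ge0}\min\Bigl\{m,\frac n{2^ak}\Bigr\}=O\Bigl(km\log\Bigl(2+\frac n{km}\Bigr)\Bigr).\qedhere
\]
\end{proof}

\subsection{An LEF and PE mechanism with extra seats for bounded-degree graphs}\label{sec:promotion}

It is tempting to give each envious student an extra seat at the school she envies. However, this can create an improving trade, and it can cause new envy that spreads through the graph. Algorithm~\ref{alg:sdp} avoids the first problem by preserving the ordering in Lemma~\ref{lem:order}. The same ordering limits the second problem. A chain of new envy can change schools only by moving later in the ordering, and while it stays at one school it must climb in priority.

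\begin{algorithm}[t]
\caption{Serial dictatorship with promotions (SDP)}\label{alg:sdp}
\begin{algorithmic}[1]
\REQUIRE a market with quotas $q$, a master-list $L$, and an integer $b\ge0$
\ENSURE a matching $Y$ and quotas $q'$
\STATE Run SD with list $L$ and quotas $q_s+b$, and let $Y$ be the result.
\STATE Number the schools $s_1,\dots,s_m$ in the order in which they became full. Put those that never became full last.
\STATE While some student $i$ has local envy toward a student at some school $s_a$, \emph{promote} $i$: move her to her best school among $s_a,\dots,s_m$, ignoring quotas.
\STATE If $s$ became full in Step 1, set $q'_s=|Y^{-1}(s)|$. Otherwise set $q'_s=\max\{q_s,|Y^{-1}(s)|\}$.
\end{algorithmic}
\end{algorithm}

Call a path \emph{rising} if the priority of some single school increases all along it. Let $W_\lambda$ be the set of students at which a rising path with $\lambda$ edges starts. This set depends only on the graph and the priorities.

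\begin{theorem}\label{thm:sdp}
Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge2$. Suppose that SD with list $L$ leaves at most $z$ envious students, $z$ an integer, in every market on $G$ with $m$ schools.
\begin{enumerate}
\item[(a)] Let $\lambda\ge1$ be an integer and let $b=(z+|W_\lambda|)\Delta^{m\lambda+1}$. For all quotas and student preferences, SDP returns an LEF matching that is PE for quotas $q'$ with $q_s\le q'_s\le q_s+2b$.
\item[(b)] Fix $m$ and $\Delta$, and suppose that $z\le\gamma n$, where $\gamma\in(0,1)$. For a random priority profile, with probability at least $1-\gamma$ some $\lambda$ gives $b\le\gamma^{1-o(1)}n$. Here $o(1)$ tends to zero as $\gamma\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $Y^0$ be the matching of Step 1. First, a promotion gives the student a school at least as good as the one she envied, so she strictly gains. Step 3 therefore stops after at most $nm$ promotions, and the result is LEF.

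Second, we show that the result is PE for $q'$. When a student chose $s_a$ in Step 1, all of $s_{a+1},\dots,s_m$ had vacancies. So $Y^0$ follows the ordering of Step 2, and each promotion preserves this property. The final matching is feasible for $q'$. A school that became full in Step 1 is full under $q'$. Nobody prefers any other school to her assignment in $Y^0$, and hence nobody prefers one to her final assignment. Thus the matching is nonwasteful, and Lemma~\ref{lem:order} applies.

Third, we show that at most $b$ students are ever promoted. Let $X$ be the set of envious students in $Y^0$. Each promotion is caused by envy toward an assignment that either belongs to $Y^0$ or was made by an earlier promotion. In the first case the promoted student belongs to $X$, since her own assignment has not become worse.

Tracing causes backward, each promoted student is the last member of a sequence $v_0,\dots,v_t$ with $v_0\in X$. For each $u<t$, student $v_u$ was promoted to a school $s_{a_u}$, and $v_{u+1}$ was promoted because of local envy toward $v_u$ at that school. Thus $v_{u+1}$ is a neighbor of $v_u$ and has higher priority at $s_{a_u}$. By the promotion rule,
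\[
a_0\le a_1\le\dots\le a_{t-1}.
\]
If $t<m\lambda$, then $v_t$ is within distance $m\lambda$ of $X$. Otherwise, some $\lambda$ consecutive steps among the last $m\lambda$ use the same school, and they form a rising path. Then $v_t$ is within distance $m\lambda$ of $W_\lambda$. A ball of radius $m\lambda$ has at most $\Delta^{m\lambda+1}$ vertices, so at most $b$ students are promoted.

Finally, the number of students at each school differs from that in $Y^0$ by at most $b$. Since Step 1 used quotas $q_s+b$, we obtain $q_s\le q'_s\le q_s+2b$.

(b) There are at most $n\Delta^\lambda$ paths with $\lambda$ edges and a designated start. Each is rising for a given school with probability $1/(\lambda+1)!$. Let $\lambda$ be the least positive integer with $m\Delta^\lambda/(\lambda+1)!\le\gamma^2$. By Markov's inequality, $|W_\lambda|\le\gamma n$ with probability at least $1-\gamma$. As factorials grow faster than exponentials, $\lambda=o(\log(1/\gamma))$. Hence $b\le2\gamma n\Delta^{m\lambda+1}=\gamma^{1-o(1)}n$.
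\end{proof}

Theorem~\ref{thm:classupper} allows $\gamma=O(n^{-1/2})$ for planar graphs and $\gamma=O((\log n)/n)$ for bounded treewidth. This gives the following.

\begin{corollary}\label{cor:seats}
Fix $m$ and a bound on the maximum degree. On a planar graph, for almost all priority profiles, every market has an LEF and PE matching after adding at most $n^{1/2+o(1)}$ seats. On a graph of bounded treewidth, $n^{o(1)}$ seats suffice.
\end{corollary}

The next two examples show that neither the word ``almost'' nor the degree bound can be dropped. In both, there are two schools $s$ and $s'$ whose original quotas are one.

\begin{example}
Let $G$ be the cycle $i_1,\dots,i_t,i'_1,\dots,i'_t$, where $t\ge2$. Everyone accepts both schools. Unprimed students prefer $s$, and primed students prefer $s'$. Priority at $s$ increases along $i_1,\dots,i_t,i'_1$, and priority at $s'$ increases along $i'_1,\dots,i'_t,i_1$.

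Suppose that both enlarged quotas are below $t$ and that a matching is PE and LEF. Both schools are full. As no swap is possible, we may assume by symmetry that $s$ holds no primed student. Some $i_a$ is at $s$, so LEF puts $i_{a+1},\dots,i_t$ there too. Then $i'_1$ must be matched, and so she is at $s'$. Now LEF puts all $t$ primed students at $s'$, a contradiction. Thus $\Omega(n)$ extra seats are needed.
\end{example}

\begin{example}
Let $G$ be a star with center $i$ and random priorities. With probability at least $1/4-o(1)$, at least $n/5$ leaves are above $i$ at $s$ and below $i$ at $s'$. Let these leaves rank $s'\succ s\succ\emptyset$, let $i$ rank $s\succ s'\succ\emptyset$, and let the other leaves accept nothing.

With fewer than $n/5$ seats in total, one of these leaves is unmatched, and a PE matching fills both schools. If $i$ is at $s$, that leaf has local envy toward her. If $i$ is at $s'$, she can swap with a leaf at $s$. If $i$ is unmatched, she has local envy toward a leaf at $s'$. Again $\Omega(n)$ extra seats are needed.
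\end{example}

\section{Characterization of compatibility in large markets}

In this section, we combine the lower and upper bounds. The probability in Theorem~\ref{thm:lower} is positive, so that theorem bounds $\Env$ from below. Together with Theorem~\ref{thm:sd} for $r=\eps n/m$, it gives our main result.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$. For every graph $G$ on $n$ vertices and every $m$ with $m_0(\eps)\le m\le n$,
\[
\frag(G,\eps n)-\eps n\ \le\ \Env(G,m)\ \le\ \frag(G,\eps n/m)+\eps n .
\]
If $G$ has average degree at most $d$, where $d\ge1$, then for every $m$ with $2\le m\le n$,
\[
\frag\Bigl(G,\frac{c_0d^3\ln m}{\eps^4}\cdot\frac nm\Bigr)-\eps n\ \le\ \Env(G,m)\ \le\ \frag\Bigl(G,\eps\cdot\frac nm\Bigr)+\eps n .
\]
An SD whose master-list depends only on $G$, $m$ and $\eps$ meets the upper bound.
\end{theorem}

We can now say exactly on which graphs the two goals become compatible as the market grows.

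\begin{theorem}\label{thm:iff}
Let $(G_n)$ be any sequence of graphs, where $G_n$ has $n$ vertices and $n\to\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\frag(G_n,\delta n)=o(n)$ for every fixed $\delta>0$.
\item[(ii)] For every fixed $m$, some SP and PE mechanism leaves $o(n)$ envious students in all markets on $G_n$ with $m$ schools.
\item[(iii)] $\Env(G_n,m)=o(n)$ for every fixed $m$.
\end{enumerate}
If the maximum degree is bounded, these are also equivalent to the following.
\begin{enumerate}
\item[(iv)] For every fixed $m$ there is a sequence $b_n=o(n)$ such that, for almost all priority profiles and for all quotas and student preferences, an LEF and PE matching exists after adding at most $b_n$ seats.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (i), there are $\delta_n\to0$ with $\frag(G_n,\delta_nn)=o(n)$. Theorem~\ref{thm:sd} with $r=\delta_nn$ gives (ii), which implies (iii). For bounded degree, Theorem~\ref{thm:sdp} with the same master-list gives (iv).

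Conversely, fix $\delta>0$, take any $\eps\in(0,1)$ with $\eps\le\delta$, and let $m=m_0(\eps)$. Under (iii), Theorem~\ref{thm:main} gives
\[
\frag(G_n,\delta n)\le\frag(G_n,\eps n)\le\eps n+o(n).
\]
Under (iv), for large $n$ some priority profile satisfies both (iv) and the conclusion of Theorem~\ref{thm:lower}(b). Take the preferences given by that theorem, with all quotas equal to $\lceil n/m\rceil$. The enlarged quotas are still balanced, and an LEF matching has an empty envy cover. So $\frag(G_n,\eps n)\le\eps n$. In both cases, letting $\eps\to0$ gives (i).
\end{proof}

Theorem~\ref{thm:main} also applies when the number of schools grows with the number of students. We give two consequences.

\begin{corollary}\label{cor:cubic}
Let $G$ be a uniformly random cubic graph on $n$ vertices, and let $m\to\infty$ with $m=o(n)$. Then $\Env(G,m)/n\to1/4$ in probability.
\end{corollary}

\begin{proof}
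Fix $\eps\in(0,1)$. Edwards and Farr~\cite{EF} showed that there is a constant $r$ such that $\frag(G,r)\le(1/4+\eps)n$ for all graphs of maximum degree three. Theorem~\ref{thm:sd} then gives the upper bound.

There is $\delta\in(0,\eps)$ such that, with probability $1-o(1)$, every set of $x\le\delta n$ vertices spans at most $(1+\eps)x$ edges~\cite[proof of Theorem~1]{JT}. If $Z$ leaves components of size at most $\delta n$, then $3n/2-3|Z|\le(1+\eps)(n-|Z|)$, and so $|Z|\ge(1/4-\eps/2)n$. Theorem~\ref{thm:main}, applied with $\delta$ in place of $\eps$, gives $\Env(G,m)\ge(1/4-2\eps)n$.
\end{proof}

\begin{corollary}\label{cor:poly}
Consider a class of undirected graphs that is closed under induced subgraphs and has bounded average degree. There is $\alpha>0$ such that $\Env(G,m)/n=O((m/n)^\alpha)$ for all its graphs and all $2\le m\le n$ if and only if there is $\beta\in(0,1)$ such that its graphs have separators of size $O(n^\beta)$.
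\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:classupper}(a). For necessity, use the second lower bound of Theorem~\ref{thm:main} with $m=\lceil\sqrt n\rceil$ and $\eps=n^{-1/10}$. For large $n$ its component size is below $n/3$, so $\frag(G,n/3)=O(n^{1-\alpha/2}+n^{9/10})$. Components of size at most $n/3$ can be grouped into two parts of size at most $2n/3$.
\end{proof}

\section{Discussions and concluding remarks}

We have shown that, in large markets with worst-case preferences, the benefit of counting only envy between acquaintances is governed by how cheaply the graph can be fragmented. Sparsity limits the envy of each student, but does not make the number of envious students small. On a random cubic graph a quarter of them may have to be envious, while on a planar graph the fraction is $O(\sqrt{m/n})$. Up to the error terms and the change of scale in Theorem~\ref{thm:main}, neither using the priorities nor giving up strategyproofness improves on SD in the worst case.

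The results are asymptotic, and several questions remain open. The threshold $m_0(\eps)$ for arbitrary graphs is very large. For sparse graphs, the component sizes in our two bounds differ by a factor $O_\eps(\log m)$, and we do not know whether this factor is needed. Our bound on the extra seats used by SDP is exponential in $m$, and we do not claim that SDP is strategyproof. It would be useful to know whether exact local envy-freeness can be bought with few seats by a strategyproof mechanism, or when the number of schools grows polynomially with $n$. Finally, as in~\cite{TKKWY}, our mechanisms assume that the designer knows the acquaintance graph.

\end{document}
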